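# Generalized vector equilibrium problems with and without monotonicity, and Brézis pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wan solved a set-valued vector equilibrium problem under two sets of hypotheses, one with monotonicity and one without. We determine their scope, identifying problems that have the same solutions on every convex subset. Suppose the domain is a bounded open convex set, with the weak topology, in a Banach space with separable dual, and the cones of improving directions are norm open. Then both sets of hypotheses cover exactly the variational inequalities of bounded Brézis pseudomonotone operators. In particular, on such a domain every hemicontinuous Karamardian pseudomonotone operator becomes Brézis pseudomonotone after multiplication by a positive function. In every nonseparable reflexive space the two scopes differ.

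**Key Words:** Vector equilibrium problem, moving cone, set-valued mapping, pseudomonotonicity, equivalent problems

## 1 Introduction

Let $X$ be a real Banach space and $K\subset X$ a nonempty bounded convex set. Topological notions on $K$ refer to the weak topology unless the norm is mentioned. Let $Y,Z$ be real topological vector spaces and $D\subset Y$. For $y\in K$, let $C(y)\ne Z$ be a closed convex cone in $Z$ with nonempty interior. For mappings $T:K\rightrightarrows D$ and $f:K\times K\times D\rightrightarrows Z$ with nonempty values, Fu and Wan [6] studied the following problem.

(GVEP) Find $y\in K$ such that $f(x,y,T(y))\not\subset\operatorname{int}C(y)$ for all $x\in K$.

Two special cases, both with $Z=\mathbb R$ and $C(y)=\mathbb R_+$, will be needed.

(1) If $h:K\times K\to\mathbb R$ and $f(x,y,t)=\{h(x,y)\}$, we obtain the scalar problem EP$(h)$: find $y\in K$ with $h(x,y)\le0$ for all $x\in K$.

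(2) If $T=A:K\rightrightarrows X^*$ and $f(x,y,t)=\{\langle t,y-x\rangle\}$, we obtain the variational inequality VI$(A)$.

Theorem 3 of [6] solves (GVEP) when $f$ is pseudomonotone and hemicontinuous *with respect to $T$*. Theorem 5 of [6] uses joint upper semicontinuity instead. The problem involves only the sets $f(x,y,T(y))$, whereas the hypotheses also involve $f(x,y,t)$ for $t\notin T(y)$. One problem therefore has many descriptions, and a hypothesis may hold for some of them only. We ask which problems have a description to which each theorem applies.

The answer involves two notions of pseudomonotone operator, the algebraic one of Karamardian [9] and the topological one of Brézis [2, 4]. Neither implies the other. Earlier work treats them together through weaker conditions that still yield solutions [3, 8]. Hadjisavvas [7] studied Karamardian pseudomonotone operators up to positive rescaling and obtained continuity properties for the norm topology on the domain. Steck [12] showed that Brézis pseudomonotonicity does not imply the weak semicontinuity required in Ky Fan's inequality.

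Our main result, Theorem 4, shows that these distinctions disappear after a reformulation that preserves the solutions on every convex subset of $K$. It assumes that $X^*$ is separable and that $K$ and the cones of improving directions are norm open. The two theorems of [6] then have the same scope, which is that of Brézis' theory and also that of weakly continuous scalar problems. Closed feasible sets enter as subsets of $K$. Theorem 5 shows that, among reflexive spaces, separability is necessary. Theorem 3 gives an exact representation of bounded Brézis pseudomonotone operators that needs neither separability nor openness.

## 2 Preliminaries

For $x,y\in K$ we write $x_\alpha=y+\alpha(x-y)$. A *problem* means a (GVEP) with the following properties, which are common to both theorems of [6]:

- $f$ has compact values, and $0\in f(x,x,t)\subset C(x)$;
- $f$ is $C_y$-concave in $x$, that is, for $\alpha\in[0,1]$,
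$$f(\alpha x_1+(1-\alpha)x_2,y,t)\subset\alpha f(x_1,y,t)+(1-\alpha)f(x_2,y,t)+C(y);$$
- the mapping $W(y)=Z\setminus\operatorname{int}C(y)$ has closed graph.

**Definition 1.** A problem is of *type* (M) if

(i) for $x,y\in K$, $u\in T(x)$ and $v\in T(y)$, the relation $f(x,y,v)\not\subset\operatorname{int}C(y)$ implies $f(x,y,u)\not\subset\operatorname{int}C(y)$;

(ii) $\alpha\mapsto f(x,y,T(x_\alpha))$ is upper semicontinuous at $\alpha=0$;

(iii) $f(x,y,t)$ is upper semicontinuous in $y$.

It is of *type* (N) if $T$ is upper semicontinuous with compact values and $f(x,y,t)$ is upper semicontinuous in $(y,t)$.

These are the hypotheses of Theorems 3 and 5 in [6], except for a coercivity condition that is automatic on compact sets.

**Theorem 1** ([6]). *A problem of type* (M) *or* (N), *restricted to any nonempty weakly compact convex subset of $K$, has a solution.*

**Definition 2.** The *improving points* and *improving directions* at $y$ are
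$$B(y)=\{x\in K:f(x,y,T(y))\subset\operatorname{int}C(y)\},\qquad \Gamma(y)=\{r(x-y):r>0,\ x\in B(y)\}.$$

(i) Two problems on $K$ are *equivalent* if their restrictions to each convex subset of $K$ have the same solutions. Their data $Y,Z,D,C,T,f$ may differ.

(ii) A problem is *regular* if each $\Gamma(y)$ is norm open, possibly empty.

(iii) A problem is *secure* if, for every $y\in K$, every $d\in\Gamma(y)$ and every sufficiently small $\alpha>0$, there is a neighbourhood $V$ of $y$ such that
$$y+\alpha d\in z+\Gamma(z),\qquad\forall z\in V.$$

By concavity, $B(y)$ is convex, and $x\in B(y)$ implies $x_\alpha\in B(y)$ for $0<\alpha\le1$. Also $y\notin B(y)$. Thus $\Gamma(y)$ is a convex cone not containing $0$, and $y$ solves the problem on a convex set $K'\ni y$ exactly when $\Gamma(y)\cap(K'-y)=\emptyset$. Taking segments for $K'$, we see that **two problems are equivalent if and only if they have the same cones $\Gamma(y)$.**

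**Remark 1.** A problem is regular if $K$ is norm open and $x\mapsto f(x,y,T(y))$ is norm upper semicontinuous. Security is a directional relative of transfer continuity [13] and payoff security [10].

**Lemma 1.** *If $G:K\rightrightarrows Z$ is upper semicontinuous with compact values, then $\{z:G(z)\subset\operatorname{int}C(z)\}$ is open in $K$.*

*Proof.* Let $y$ belong to this set. The compact set $\{y\}\times G(y)$ misses the closed graph of $W$, and hence so does an open rectangle $V\times U$ containing it. For $z\in V$ near $y$ we have $G(z)\subset U\subset\operatorname{int}C(z)$. □

**Lemma 2.** *Problems of type* (M) *or* (N) *are secure.*

*Proof.* Let $x\in B(y)$. It suffices to show, for each small $\alpha>0$, that $x_\alpha\in B(z)$ for $z$ near $y$. For type (N), apply Lemma 1 to $G(z)=f(x_\alpha,z,T(z))$.

For type (M) we use the Minty argument of [6, Lemma 2]. For small $\alpha$ and $u\in T(x_\alpha)$, condition (ii) gives $f(x,y,u)\subset\operatorname{int}C(y)$. Concavity then gives $f(x_\alpha,y,u)\subset\operatorname{int}C(y)$. By (iii) and Lemma 1, $f(x_\alpha,z,u)\subset\operatorname{int}C(z)$ for $z$ near $y$. Now (i) gives $x_\alpha\in B(z)$. □

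**Definition 3.** Let $A:K\rightrightarrows X^*$ have nonempty weak\* compact convex values and bounded range. Put
$$g_A(x,y)=\min_{a\in A(y)}\langle a,y-x\rangle .$$
We call $A$ a *bounded Brézis operator* if, for all nets $y_i\to y$ in $K$ and $a_i\in A(y_i)$,
$$\limsup\langle a_i,y_i-y\rangle\le0\ \Longrightarrow\ \liminf\langle a_i,y_i-x\rangle\ge g_A(x,y),\quad\forall x\in K.\tag{B}$$

For such an operator, $R>0$ will denote a bound for $|\langle a,y-x\rangle|$ over $a\in A(K)$ and $x,y\in K$. Lower limits as $z\to y$ always include $z=y$.

**Lemma 3.** *Let $A$ be a bounded Brézis operator, and put $\hat g(x,y)=\liminf_{z\to y}g_A(x,z)$. Then*

(i) *$\hat g(y,y)=0$;*

(ii) *if $g_A(x,y)>0$, then $\hat g(x_\alpha,y)>0$ for all small $\alpha>0$.*

*In particular,* VI$(A)$ *is secure.*

*Proof.* (i) A net $y_i\to y$ with $a_i\in A(y_i)$ and $\langle a_i,y_i-y\rangle\le-\varepsilon<0$ would contradict (B) for $x=y$.

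(ii) Put $c=g_A(x,y)/2$. By (B), there are $\eta>0$ and a neighbourhood $V$ of $y$ such that
$$z\in V,\quad a\in A(z),\quad\langle a,z-y\rangle\le\eta\quad\Longrightarrow\quad\langle a,z-x\rangle\ge c.$$
Fix $\alpha\in(0,1)$ with $(1-\alpha)\eta>\alpha R$. By (i), we can shrink $V$ so that $\langle a,z-y\rangle\ge-\alpha c/2$ whenever $z\in V$ and $a\in A(z)$. Separating the cases $\langle a,z-y\rangle\le\eta$ and $\langle a,z-y\rangle>\eta$, we obtain
$$\langle a,z-x_\alpha\rangle=(1-\alpha)\langle a,z-y\rangle+\alpha\langle a,z-x\rangle\ge\min\{\alpha c/2,\ (1-\alpha)\eta-\alpha R\}>0.\qquad\square$$

We shall also use a theorem of Rosenthal.

**Theorem 2** ([11]). *A nonseparable weakly compact subset of a Banach space contains uncountably many pairwise disjoint nonempty relatively weakly open sets.*

## 3 Reformulations with monotonicity

We first show that pseudomonotonicity with respect to $T$, although modelled on Karamardian's notion, includes that of Brézis with no change in $g_A$.

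**Theorem 3.** *Let $K$ be a nonempty bounded convex subset of a Banach space, and let $A$ be a bounded Brézis operator on $K$. There is a problem of type* (M) *with $Z=\mathbb R$, $C(y)=\mathbb R_+$, $D=K$ and $T(y)=\{y\}$ such that*
$$f(x,y,T(y))=[g_A(x,y),R],\qquad\forall x,y\in K.$$

*Proof.* For $t\in K$ choose $a_t\in A(t)$. Put
$$g_t(x,z)=\inf\{\langle a,z-x\rangle:a\in A(z),\ \langle a,z-t\rangle\le0\},$$
where an empty infimum is read as $R$. Define
$$\varphi(x,y,t)=\min\Big\{\langle a_t,y-x\rangle,\ \liminf_{z\to y}g_t(x,z)\Big\},\qquad f(x,y,t)=[\varphi(x,y,t),R].$$
We check the requirements in four steps.

(i) Infima and increasing limits of concave functions are concave. Hence $\varphi$ is concave in $x$, and $f$ is $C_y$-concave. Since $\varphi$ is lower semicontinuous in $y$, $f$ is upper semicontinuous in $y$. As $g_t\ge g_A$, Lemma 3(i) gives $\varphi(y,y,t)=0$.

(ii) By (B), $\liminf_{z\to y}g_y(x,z)\ge g_A(x,y)$. Moreover $g_y(x,y)=g_A(x,y)\le\langle a_y,y-x\rangle$. Hence $\varphi(x,y,y)=g_A(x,y)$.

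(iii) If $\varphi(x,y,y)\le0$, some $a\in A(y)$ satisfies $\langle a,y-x\rangle\le0$. Then $\varphi(x,y,x)\le g_x(x,y)\le0$. This is condition (i) of Definition 1.

(iv) It remains to prove that $\liminf_{\alpha\downarrow0}\varphi(x,y,x_\alpha)\ge g_A(x,y)$. Since $|\langle a_{x_\alpha},x_\alpha-y\rangle|\le\alpha R$, condition (B) gives this estimate for the first term of the minimum.

Suppose it fails for the second term. Then there are $r<g_A(x,y)$ and $\alpha_n\downarrow0$ with the following property: for each $n$ and each neighbourhood $V$ of $y$, some $z\in V$ and $a\in A(z)$ satisfy
$$\langle a,z-x_{\alpha_n}\rangle\le0,\qquad\langle a,z-x\rangle<r.$$
The first inequality gives $\langle a,z-y\rangle\le\alpha_nR$. The resulting net, indexed by $(n,V)$, contradicts (B). □

**Remark 2.** The same identity for a problem of type (N) would force $g_A(x,\cdot)$ to be weakly lower semicontinuous. Brézis pseudomonotonicity does not guarantee this [12]. In the next section we therefore allow the function to change.

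## 4 Reformulations without monotonicity

**Theorem 4.** *Let $X^*$ be separable, and let $K$ be nonempty, bounded, convex and norm open. For a regular problem on $K$, the following statements are equivalent:*

(a) *it is equivalent to a problem of type* (M);

(b) *it is equivalent to a problem of type* (N);

(c) *it is secure;*

(d) *it is equivalent to* VI$(A)$ *for a bounded Brézis operator $A$;*

(e) *it is equivalent to* EP$(h)$, *where $h(y,y)=0$ and $h(x,y)$ is concave and $1$-Lipschitz in $x$ and weakly continuous in $y$.*

*Proof.* Taking $D$ to be a single point shows that (e) implies (a) and (b). Each of these implies (c) by Lemma 2, because security depends only on $\Gamma$. Steps (i)–(iii) prove (c) ⇒ (d), and steps (iv)–(vi) prove (d) ⇒ (e).

Let $\{e_k\}$ be norm dense in the unit ball of $X^*$. The norm $\rho(u)=\sum_{k\ge1}2^{-k}|\langle e_k,u\rangle|$ induces the weak topology on bounded sets. In particular, locally finite partitions of unity are available on every open subset of $K$. Let $O$ be the open unit ball of $X$.

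(i) *A ball of improving directions can be chosen continuously.*

Put $\Omega=\{y:\Gamma(y)\ne\emptyset\}$. Fix $y\in\Omega$ and set
$$V_k=\{z\in K:\rho(z-y)<1/k\},\qquad S_k=\bigcap_{z\in V_k}(z+\Gamma(z)).$$
By security, $\Gamma(y)\subset\bigcup_{j,k\ge1}j(S_k-y)$. Since $\Gamma(y)$ is norm open, Baire's theorem shows that the norm closure of some $S_k$ contains a ball $x+rO$.

For $z\in V_k$, the set $z+\Gamma(z)$ is norm open and convex, and its closure contains this ball. Hence it contains the ball itself. In particular $V_k\subset\Omega$, so $\Omega$ is weakly open in $K$.

Combine these centres and radii by a locally finite partition of unity on $\Omega$. By convexity, we obtain a weak-to-norm continuous $q:\Omega\to X$ and a continuous $r:\Omega\to(0,\infty)$ with
$$q(y)-y+r(y)O\subset\Gamma(y),\qquad y\in\Omega.\tag{1}$$

(ii) *Definition of $A$.*

Let $\delta(y)=\min\{1,\operatorname{dist}_\rho(y,K\setminus\Omega)\}$, with $\delta=1$ if $\Omega=K$. Put $A(y)=\{0\}$ for $y\notin\Omega$. For $y\in\Omega$ put
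$$A(y)=\{a\in X^*:\ a\le0\text{ on }\Gamma(y),\ \ \langle a,y-q(y)\rangle=r(y)\delta(y)\}.$$
By (1), each $a\in A(y)$ satisfies $\|a\|\le\delta(y)$. Thus the values are weak\* compact and convex, and the range is bounded.

Let $y\in\Omega$. A nonzero functional that is nonpositive on the open cone $\Gamma(y)$ is negative there, so it has a positive multiple in $A(y)$. For every $d\notin\Gamma(y)$, including $d=0$, separation gives such a functional with $\langle a,d\rangle\ge0$. Hence $A(y)\ne\emptyset$ and
$$\Gamma(y)=\{d:\langle a,d\rangle<0\ \text{for all }a\in A(y)\}.$$
This identity also holds for $y\notin\Omega$. Therefore VI$(A)$ is equivalent to the given problem.

(iii) *$A$ satisfies* (B).

Suppose that $y_i\to y$, $a_i\in A(y_i)$, $a_i\to a$ weak\*, and $\langle a_i,y_i-y\rangle\to\sigma\le0$. By passage to subnets, it is enough to prove in this situation that $\sigma=0$ and $a\in A(y)$.

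If $y\notin\Omega$, both assertions follow from $\|a_i\|\le\delta(y_i)\to0$. Let $y\in\Omega$ and $d\in\Gamma(y)$. For each small $\alpha>0$, security gives $\langle a_i,y+\alpha d-y_i\rangle\le0$ eventually. Thus
$$\alpha\langle a,d\rangle\le\sigma\le0.$$
It follows that $\langle a,d\rangle\le0$ and, on letting $\alpha\downarrow0$, that $\sigma=0$. Since $q(y_i)\to q(y)$ in norm,
$$r(y)\delta(y)=\lim\big(\langle a_i,y_i-y\rangle+\langle a_i,y-q(y_i)\rangle\big)=\langle a,y-q(y)\rangle .$$
Hence $a\in A(y)$, and (d) holds.

(iv) *Definition of $h$.*

Assume (d). Scale $A$ so that its range lies in the unit ball, and write $g=g_A$.

Fix $k\ge1$. By Lemma 3(i), each $z\in K$ has a neighbourhood whose points $y$ satisfy $\rho(z-y)<1/k$ and $g(z,y)>-1/k$. A locally finite partition of unity gives a weak-to-norm continuous $p_k:K\to K$ with
$$\rho(p_k(y)-y)\le1/k,\qquad g(p_k(y),y)\ge-1/k.\tag{2}$$

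Let $Q$ be a countable norm dense subset of $K$. For $x\in Q$ and $m\ge1$, put
$$v_{x,m}(y)=\inf_{z\in K}\{g(x,z)+m\rho(y-z)\}.$$
These functions are continuous and uniformly bounded. They satisfy $v_{x,m}(y)\le g(x,y)$ and increase to $\hat g(x,y)$ as $m\to\infty$. Enumerate the pairs $(x,v_{x,m})$ as $(\xi_j,v_j)$, $j\ge1$.

Let $\Lambda$ be the set of pairs of sequences $\lambda=(\mu,\nu)$ with
$$\mu_k\ge0,\qquad0\le\nu_j\le2^{-j},\qquad\sum_k\mu_k+\sum_j\nu_j\le1.$$
It is convex, and compact in the product topology. Define
$$z_\lambda(y)=y+\sum_k\mu_k(p_k(y)-y)+\sum_j\nu_j(\xi_j-y),\qquad w_\lambda(y)=-\sum_k\frac{\mu_k}{k}+\sum_j\nu_jv_j(y),$$
$$h(x,y)=\sup_{\lambda\in\Lambda}\{w_\lambda(y)-\|x-z_\lambda(y)\|\}.\tag{3}$$

The expression in braces is jointly concave in $(x,\lambda)$ and $1$-Lipschitz in $x$. Hence $h$ is concave and $1$-Lipschitz in $x$. For $a\in A(y)$, (2) and the bound on $v_j$ give $\langle a,y-z_\lambda(y)\rangle\ge w_\lambda(y)$. Since $\|a\|\le1$, this yields
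$$h(x,y)\le g(x,y).\tag{4}$$
Taking $\lambda=0$ now shows that $h(y,y)=0$.

(v) *$h$ is weakly continuous in $y$.*

The series for $w_\lambda(y)$ converge uniformly on $\Lambda\times K$. By (2), those for $z_\lambda(y)$ converge uniformly in the norm $\rho$. So $w$ is jointly continuous, and $z$, which has bounded range, is jointly weakly continuous. The norm is weakly lower semicontinuous and $\Lambda$ is compact. Therefore $h(x,\cdot)$ is upper semicontinuous.

Let $\Lambda_0$ consist of the finitely supported $\lambda\in\Lambda$ of total mass one. For these,
$$z_\lambda(y)=\sum_k\mu_kp_k(y)+\sum_j\nu_j\xi_j$$
is weak-to-norm continuous, so the expression in braces in (3) is continuous in $y$.

We claim that $\Lambda_0$ gives the same supremum. Fix $y$ and $\lambda$. By truncation we may assume that $\lambda$ has finite support. Since $p_k(y)\to y$ weakly, Mazur's theorem gives, for every $N$, a finite convex combination of the points $p_k(y)$, $k\ge N$, within $1/N$ of $y$ in norm. Distribute the missing mass of $\lambda$ among the $\mu_k$ according to this combination. The result belongs to $\Lambda_0$, and each of $z_\lambda(y)$ and $w_\lambda(y)$ changes by at most $1/N$. This proves the claim, so $h(x,\cdot)$ is also lower semicontinuous.

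(vi) *$h$ has the required improving directions.*

The cone $\Gamma_h(y)$ of EP$(h)$ is norm open and convex. By (4), it is contained in $\Gamma(y)$.

If $v_j(y)>0$, take $\nu_j=2^{-j}$ and all other coordinates zero. Then $h(y+2^{-j}(\xi_j-y),y)>0$. Consequently $x-y\in\Gamma_h(y)$ for every $x\in Q\cap S$, where $S=\{x\in K:\hat g(x,y)>0\}$.

The set $S$ is norm open because $\hat g(\cdot,y)$ is $1$-Lipschitz. By Lemma 3(ii), $S-y$ generates $\Gamma(y)$. Hence $\Gamma_h(y)$ is dense in $\Gamma(y)$. Two open convex sets with the same closure coincide, so (e) holds. □

In Corollaries 1–3, $X^*$ is separable and $K$ is bounded, convex and norm open. Recall that $F:K\to X^*$ is *Karamardian pseudomonotone* if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$. It is *hemicontinuous* if it is weak\* continuous on segments.

**Corollary 1.** *For $F:K\to X^*$, there is a function $\theta:K\to(0,\infty)$ such that $\theta F$ is a bounded Brézis operator if and only if* VI$(F)$ *is secure. In particular, such a function exists whenever $F$ is hemicontinuous and Karamardian pseudomonotone.*

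*Proof.* Necessity follows from Lemma 3. Conversely, $\Gamma(y)=\{d:\langle Fy,d\rangle<0\}$ is an open half-space or is empty. Hence the set $A(y)$ in step (ii) consists of one positive multiple of $Fy$. For the last assertion, VI$(F)$ is of type (M), so Lemma 2 applies. □

**Remark 3.** Corollary 1 carries the rescaling idea of [7] over to weakly convergent nets. Partitions of unity were used in [5] to normalize cones of functionals in the norm topology. Here the Baire argument of step (i) makes them usable in the weak topology.

The rescaling cannot be omitted, nor replaced by $F/\|F\|$. Let $K$ be the open unit ball of $\ell_2$, with orthonormal basis $u_0,u_1,\dots$. Let $J$ be skew-adjoint, with $Ju_0=0$, and isometric on $u_0^\perp$. The operator
$$Fy=\frac{u_0+Jy}{\|u_0+Jy\|}$$
is Lipschitz, and it is Karamardian pseudomonotone because $u_0+Jy$ is monotone. For $y_n=u_n/2\to0$ and $x=-u_0/2$, we have $\langle Fy_n,y_n\rangle=0$, but
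$$\langle Fy_n,y_n-x\rangle=1/\sqrt5<1/2=\langle F0,-x\rangle .$$
Thus (B) fails.

**Corollary 2.** *Let each of $F_1,\dots,F_m:K\to X^*$ be either a bounded Brézis operator or hemicontinuous and Karamardian pseudomonotone. Then statements* (a)–(e) *hold for the problem of finding $y\in K$ with*
$$(\langle F_iy,y-x\rangle)_{i=1}^m\notin\operatorname{int}\mathbb R^m_+,\qquad\forall x\in K.$$

*Proof.* Its cones are the intersections of those of the problems VI$(F_i)$. Finite intersections preserve regularity and security. □

The next corollary treats pseudomonotone bifunctions in the sense of [1].

**Corollary 3.** *Let $b:K\times K\to\mathbb R$ vanish on the diagonal, be convex and norm continuous in its second argument, and be upper semicontinuous on segments in its first. Suppose that $b(x,y)\ge0$ implies $b(y,x)\le0$. Then statements* (a)–(e) *hold for the problem of finding $y\in K$ with $b(y,x)\ge0$ for all $x\in K$.*

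*Proof.* The problem is regular. If $b(y,x)<0$, then $b(x_\alpha,x)<0$ for small $\alpha>0$. Convexity and $b(x_\alpha,x_\alpha)=0$ give $b(x_\alpha,y)>0$. By weak lower semicontinuity, $b(x_\alpha,z)>0$ for $z$ near $y$, and hence $b(z,x_\alpha)<0$. So the problem is secure. □

We now show that the separability assumption cannot be dropped.

**Theorem 5.** *Let $X$ be reflexive and nonseparable, and let $K$ be nonempty, bounded, convex and norm open. There is a regular problem of type* (M) *on $K$ that is equivalent neither to a problem of type* (N) *nor to* VI$(A)$ *for a bounded Brézis operator $A$.*

*Proof.* (i) *Construction.*

Theorem 2, applied to the closure of $K$, gives pairwise disjoint nonempty relatively weakly open sets $U_\gamma\subset K$, $\gamma<\omega_1$. They are norm open, so none lies in a separable subspace. Inductively choose $y_\gamma\in U_\gamma$ and $a_\gamma\in X^*$ with
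$$\|a_\gamma\|=1,\qquad\langle a_\gamma,y_\gamma\rangle>0,\qquad\langle a_\gamma,y_\beta\rangle=0\quad(\beta<\gamma).$$
Let $\psi_\gamma:K\to[0,1]$ be weakly continuous, equal to $1$ at $y_\gamma$ and zero outside $U_\gamma$. Take $Z=\mathbb R$, $C(y)=\mathbb R_+$, $D=K$, $T(y)=\{y\}$ and
$$f(x,y,t)=\begin{cases}\psi_\gamma(y)\langle a_\gamma,x-y\rangle,&t\in U_\gamma,\\ 0,&t\notin\bigcup_\gamma U_\gamma.\end{cases}$$

This function is affine in $x$ and continuous in $y$. If $f(x,y,x)>0$, then $x$ and $y$ lie in the same $U_\gamma$, so $f(x,y,y)>0$. Also $f(x,y,x_\alpha)=f(x,y,y)$ for small $\alpha$. Thus the problem is of type (M). It is regular, and
$$\Gamma(y_\gamma)=\{d:\langle a_\gamma,d\rangle>0\}.\tag{5}$$

(ii) *A sequence.*

Let $L\subset K$ be weakly compact and contain uncountably many $y_\gamma$. Suppose that a number $c_\gamma>0$ is attached to each of them. For some $\varepsilon>0$, uncountably many of these indices satisfy $c_\gamma\ge\varepsilon$ and $\langle a_\gamma,y_\gamma\rangle\ge\varepsilon$. By the Eberlein–Šmulian theorem, we can choose an increasing sequence $\gamma_n$ among them with $y_{\gamma_n}\to y\in L$.

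The point $y$ lies in the closed span of this sequence, so $\langle a_{\gamma_n},y\rangle\to0$. For large $n$ we therefore have
$$c_{\gamma_n}\langle a_{\gamma_n},y_{\gamma_n}-y\rangle\ge\varepsilon^2/2.\tag{6}$$
Such sets $L$ exist because $K$ is a countable union of weakly compact sets.

(iii) *There is no equivalent Brézis problem.*

If VI$(A)$ is equivalent, then (5) shows that $A(y_\gamma)$ contains $-c_\gamma a_\gamma$ for some $c_\gamma>0$. Then (6) contradicts Lemma 3(i).

(iv) *There is no equivalent problem of type* (N).

Suppose there is one, and let $Z,C,T,f,B$ now refer to it. Since $W$ is closed, a vector in $\operatorname{int}C(y)$ belongs to $\operatorname{int}C(z)$ for all $z$ near $y$. Cover a set $L$ from step (ii) by finitely many closed neighbourhoods of this kind. After replacing $L$ by one of the pieces, we have a vector $e$ with $e\in\operatorname{int}C(z)$ for all $z\in L$. For $x\in K$ and $z\in L$, put
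$$g(x,z)=\sup\{r\in\mathbb R:f(x,z,T(z))\subset re+\operatorname{int}C(z)\}.$$

The set $f(x,z,T(z))$ is compact and $C(z)\ne Z$. Hence $g$ is finite, and the displayed inclusion holds exactly when $r<g(x,z)$. It follows that $g$ is concave in $x$, that $g(z,z)=0$, and that $B(z)=\{x:g(x,z)>0\}$. By Lemma 1, $g(x,\cdot)$ is lower semicontinuous on $L$.

For $y_\gamma\in L$ choose $\xi_\gamma\in B(y_\gamma)$, and put
$$s=\langle a_\gamma,\xi_\gamma-y_\gamma\rangle>0,\qquad c_\gamma=g(\xi_\gamma,y_\gamma)/s>0.$$
Let $x\in K$ satisfy $\tau:=\langle a_\gamma,y_\gamma-x\rangle>0$. By (5), the point $(sx+\tau\xi_\gamma)/(s+\tau)$ is not in $B(y_\gamma)$. Concavity therefore gives
$$g(x,y_\gamma)\le-c_\gamma\langle a_\gamma,y_\gamma-x\rangle .$$
Together with (6), this yields $g(y,y_{\gamma_n})\le-\varepsilon^2/2$ for large $n$. Since $g(y,y)=0$, this contradicts lower semicontinuity. □

**Corollary 4.** *Let $K$ be a nonempty bounded convex norm open subset of a reflexive space $X$. Then every regular problem of type* (M) *on $K$ is equivalent to one of type* (N) *if and only if $X$ is separable.*

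*Proof.* A separable reflexive space has separable dual. Apply Theorems 4 and 5. □

**Remark 4.** Statement (d) does not extend to boundary points. Let $K=[0,1]^2$, $u(x)=x_1+\sqrt{x_2}$ and $h(x,y)=u(x)-u(y)$. Then EP$(h)$ is of both types. At $y=(1/2,0)$,
$$\Gamma(y)=\{d:d_2>0\}\cup\{d:d_2=0,\ d_1>0\},$$
and no linear functional is negative on this whole cone. Whether (a) and (b) remain equivalent on closed convex sets, when the data do not extend to an open neighbourhood, is not decided here.

## References

[1] Bianchi M, Schaible S (1996) Generalized monotone bifunctions and equilibrium problems. J. Optim. Theory Appl. 90:31–43

[2] Brézis H (1968) Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier 18:115–175

[3] Brézis H, Nirenberg L, Stampacchia G (1972) A remark on Ky Fan's minimax principle. Boll. Un. Mat. Ital. (4) 6:293–300

[4] Browder FE, Hess P (1972) Nonlinear mappings of monotone type in Banach spaces. J. Funct. Anal. 11:251–294

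[5] Castellani M, Giuli M (2024) A continuity result for the adjusted normal cone operator. J. Optim. Theory Appl. 200:858–873

[6] Fu JY, Wan AH (2002) Generalized vector equilibrium problems with set-valued mappings. Math. Meth. Oper. Res. 56:259–268

[7] Hadjisavvas N (2003) Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. 10:465–475

[8] Inoan D, Kolumbán J (2008) On pseudomonotone set-valued mappings. Nonlinear Anal. 68:47–53

[9] Karamardian S (1976) Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. 18:445–454

[10] Reny PJ (1999) On the existence of pure and mixed strategy Nash equilibria in discontinuous games. Econometrica 67:1029–1056

[11] Rosenthal HP (1970) On injective Banach spaces and the spaces $L^\infty(\mu)$ for finite measures $\mu$. Acta Math. 124:205–248

[12] Steck D (2019) Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity. J. Optim. Theory Appl. 181:318–323

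[13] Tian G (1992) Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity. J. Math. Anal. Appl. 170:457–471
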